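# Which *De Re* Updates Preserve Decidability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Tang and Wang obtain *de re* updates by putting assignments in front of event models. Their logic is undecidable over epistemic models, whereas Plaza's logic of knowing that, knowing what and announcing that is decidable. We ask which *de re* updates can be added to Plaza's logic without losing decidability. Our updates are given by finite S5 event models without factual change, and may be applied to any choice of names.

For finite sets of updates with Boolean preconditions we give a complete and effective classification. With at least two agents, the extension is decidable exactly when every update is *de dicto* in disguise, and it then gains no expressive power. With one agent, it is decidable exactly when every update is a *denial*, which uses the stored values only in inequalities. In all other cases the finite model property fails, and finite validity is not recursively enumerable. For arbitrary preconditions and at least two agents, every genuinely *de re* update causes undecidability, provided that some agent is not mentioned in its preconditions.

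## 1 Introduction

One attraction of dynamic epistemic logic (DEL) is that adding public announcements or event models to epistemic logic keeps it decidable [16, 3]. These updates are *de dicto*: they convey *that* something is the case. This paper asks whether the same can be had for updates that convey *what* something is.

### 1.1 The cost of *de re* dynamics

Plaza's original logic [16] already contains a *de re* modality: $\mathsf{Kv}_i a$ says that agent $i$ knows the value of $a$. Wang and Fan [18, 19] showed how to reduce its announcements to a conditional form of this modality. Van Eijck, Gattinger and Wang [10] introduced the matching update, the *public inspection* of a value.

Cohen, Tang and Wang [8], building on [20], found a general source of such updates. An assignment stores the actual value of a name in a variable, and an ordinary event model then refers to that variable. Inspection becomes $[x:=a][!\,x\approx a]$. One can also announce of the actual value of $a$ that it has a property $P$, or that it is not the value of $b$, or reveal two passwords without saying which is which. All these updates reduce to a static logic with assignments, but that logic is undecidable over epistemic models.

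The guiding question of [8] is whether the success of DEL can be repeated for *de re* updates. Unrestricted assignments can do much more than describe updates, so one may hope to recover decidability by keeping only the updates one needs. **Which *de re* updates can be added to Plaza's logic without making it undecidable?** The following table gives some instances of our answer.

| added update | one agent | at least two agents |
|---|---|---|
| $[!\,Pa]$ | decidable | decidable |
| $[x:=a][!\,x\not\approx b]$ | decidable | undecidable |
| $[x:=a][!\,x\approx a]$ | undecidable | undecidable |
| $[x:=a][!\,Px]$ | undecidable | undecidable |

### 1.2 Imitating inspection

Our lower bounds rest on one observation. Plaza's language can *assert* that a given update, followed by an ordinary announcement, acts on certain worlds as an inspection. So it suffices to find large models in which this assertion is true. With two agents, such models can be built from a single execution of the update that differs from all executions on objects about which the model says nothing. With one agent, the construction is possible unless the update is a denial.

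The closest earlier result is the theorem of Grädel and Pützstück [12] that the logic of functional dependence [5] becomes undecidable with equality. It essentially covers inspection when equations between names are available. Like that work, our basic encoding is in the tradition of the undecidability of functional and inclusion dependencies [14, 7], but it needs no equations. Fitting [11] proved undecidability for unrestricted predicate abstraction with equality, from K4 to S5. Our lower bounds cover the same range for much smaller languages. Artale et al. [1] obtain decidability by allowing at most one free variable under a modality, and Baltag and Smets [4] study a different family of updates, in which agents gain access to one another's data. We know of no earlier classification of *de re* updates by decidability.

Throughout, event models are finite, have equivalence relations and make no factual changes, and an update is added for all choices of names. Our results are as follows.

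- With at least two agents, every genuinely *de re* update whose preconditions leave some agent unmentioned makes Plaza's logic undecidable (Theorem 10). Hence no decidable static logic can effectively pre-encode such an extension.
- With at least two agents, a finite set of updates with Boolean preconditions either adds no expressive power or destroys both decidability and the finite model property (Theorem 15). One can decide which case holds (Proposition 16).
- With one agent and Boolean preconditions, the decidable extensions are exactly those by denials, and some of them do add expressive power (Theorem 21).

**Structure of the paper.** Section 2 defines the languages. Section 3 gives the basic reduction and applies it to inspection. Section 4 treats several agents and Section 5 a single agent. Section 6 lists open questions.

## 2 Plaza's logic with *de re* updates

### 2.1 Language and semantics

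Fix a finite set of agents that contains agent $1$, infinitely many variables and names, and a set of predicate symbols. The latter includes infinitely many nullary symbols, called *letters*. The language **BELAS** of [8] has variables and names as terms $t$, and formulas

$$\varphi::=t\approx t\mid P\bar t\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf K_i\varphi\mid[x:=t]\varphi .$$

We write $\widehat{\mathsf K}_i$ for $\neg\mathsf K_i\neg$ and $\mathsf{Kv}_ia$ for $[x:=a]\mathsf K_i\,x\approx a$. For a tuple of names, $\mathsf{Kv}_i\bar a$ is the corresponding conjunction. A formula is *closed* if it has no free variables, and *Boolean* if it is a Boolean combination of atoms.

A *model* has a set of worlds, relations $R_i$ on it, and a domain of objects. Each world carries a *state*, that is, a first-order structure on the domain interpreting the names and predicate symbols. We write $\bar a(w)$ for the values of $\bar a$ at $w$. Variables are rigid, $\mathsf K_i$ quantifies over $R_i$-successors, and $[x:=t]$ gives $x$ the value of $t$ at the current world.

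A model is *finite* if it has finitely many worlds and objects. It is *epistemic* if each $R_i$ is an equivalence relation, whose classes we call *$i$-classes*. A routine induction shows that truth is invariant under bisimulations that link only worlds with the same state.

An *event model* $\mathcal E$ has a finite set $E$ of events, equivalence relations $\sim_i$ on $E$, and preconditions $\mathit{Pre}(f)$ in **BELAS**. Suppose that the free variables of the preconditions are among $\bar x$, and let $\bar d$ be a tuple of objects. The product $\mathcal M\otimes\mathcal E[\bar d]$ consists of the pairs $(v,f)$ such that $\mathit{Pre}(f)$ holds at $v$ when $\bar x$ denotes $\bar d$. The pair $(v,f)$ has the state of $v$, and the relations are defined coordinatewise.

The formula $\langle\mathcal E,f\rangle\varphi$ says at $v$ that $(v,f)$ exists and satisfies $\varphi$. The announcement $\langle!\psi\rangle$ is the case of a single event with precondition $\psi$. Square brackets denote the duals.

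**Definition 1 (*De re* update).** An *update* is a tuple $U=(\bar a,\bar x,\mathcal E,e)$, where $e\in E$, and $\bar a$ and $\bar x$ list $k\geq1$ distinct names and variables. These lists must include all names and free variables of the preconditions. For closed $\varphi$ put

$$\langle U\rangle\varphi\;:=\;[x_1:=a_1]\cdots[x_k:=a_k]\langle\mathcal E,e\rangle\varphi .$$

Thus $\langle U\rangle\varphi$ holds at $w$ iff $(w,e)$ exists in $\mathcal M\otimes\mathcal E[\bar a(w)]$ and satisfies $\varphi$. The update is *executable* at $w$ if $\langle U\rangle\top$ holds there. It is *Boolean* if all its preconditions are. An *instance* of $U$ results from replacing $\bar a$ throughout by another tuple of distinct names.

Requiring a variable for every name is harmless, since variables may go unused.

**Definition 2 (Language of PALV(Γ)).** For a finite set $\Gamma$ of updates, $\mathbf{PALV}(\Gamma)$ is given by

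$$\varphi::=\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf K_i\varphi\mid\mathsf{Kv}_ia\mid\langle!\varphi\rangle\varphi\mid\langle U\rangle\varphi ,$$

where $\alpha$ is a closed atom and $U$ is an instance of a member of $\Gamma$. *Plaza's logic* $\mathbf{PALV}$ is the case $\Gamma=\emptyset$. We write $\mathbf{PALV}(U)$ when $\Gamma=\{U\}$.

All these formulas are closed. They translate effectively into **BELAS** [8], and so into first-order logic. Their validity over epistemic models is therefore recursively enumerable (r.e.).

**Example 3.** The three updates with assignments in the table above are Boolean, and so are the two password updates of [8, Section 4]. In the second of these, $x,y$ store the values of $c,d$. The two events have preconditions $x\approx c\wedge y\approx d$ and $x\approx d\wedge y\approx c$, and only agent 1 can tell them apart.

### 2.2 *De dicto* updates

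The next lemma collects known facts about Plaza's logic (cf. [18, 19, 9, 1]). We include a proof because we need the precise form of (b).

**Lemma 4.** *The following hold over epistemic models.*

*(a) If $\varphi\in\mathbf{PALV}$ and $\mathcal F$ has closed Boolean preconditions, then $\langle\mathcal F,f\rangle\varphi$ is effectively equivalent to a formula of $\mathbf{PALV}$.*

*(b) If $\varphi\in\mathbf{PALV}$ holds at $\mathcal M,w$, then it holds at the root of an epistemic model with a computably bounded number of worlds. Each of these has the state of some world of $\mathcal M$, and the root has the state of $w$.*

*Consequently $\mathbf{PALV}$ is decidable and has the finite model property.*

*Proof.* Let $\mathsf{Kv}_i(\chi,c)$ be $\mathsf K_i[!\chi]\mathsf{Kv}_ic$. It says that the $\chi$-worlds of the current $i$-class agree on $c$. Call a formula *static* if it is built from closed atoms with Boolean connectives, $\mathsf K_i$ and this operator.

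Let $\mathcal F$ have static preconditions, and put $\chi'=\bigvee_{g\sim_if}\langle\mathcal F,g\rangle\chi$. Then

$$\langle\mathcal F,f\rangle\widehat{\mathsf K}_i\chi\leftrightarrow \mathit{Pre}(f)\wedge\widehat{\mathsf K}_i\chi',\qquad \langle\mathcal F,f\rangle\mathsf{Kv}_i(\chi,c)\leftrightarrow \mathit{Pre}(f)\wedge\mathsf{Kv}_i(\chi',c).$$

With the usual atomic and Boolean reductions, this proves (a). It also makes every formula of $\mathbf{PALV}$ equivalent to a static one.

For (b), let $\varphi$ be static of modal depth $h$. Build a tree of copies of worlds, starting from a copy of $w$. Consider a node of depth less than $h$ and an agent $i$ other than the one for which the node was created. From the $i$-class of its original, select one counterexample to each false subformula $\mathsf K_i\chi$, and a pair refuting each false subformula $\mathsf{Kv}_i(\chi,c)$. Copies of these become children of the node and form an $i$-class with it. All remaining classes are singletons.

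By induction on formulas, a node of depth $m$ agrees with its original on subformulas of modal depth at most $h-m$. This proves (b). To obtain a finite model, keep only the values of the names in $\varphi$, or one object if there are none. ∎

An update may contain variables without really using them. For instance, two events with preconditions $x\approx a$ and $x\not\approx a$ convey nothing if nobody can tell them apart. We therefore draw the distinction semantically.

**Definition 5 (Genuinely *de re*).** An update $U$ is *de dicto* if there is a finite set $\mathfrak F$ of pointed event models with closed preconditions that has the following property. Whenever $U$ is executable at a world $w$ of an epistemic model, some $(\mathcal F,f)\in\mathfrak F$ makes $\langle U\rangle\varphi\leftrightarrow\langle\mathcal F,f\rangle\varphi$ true at $w$ for all $\varphi\in\mathbf{PALV}$. Otherwise $U$ is *genuinely de re*.

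## 3 Adding public inspection

### 3.1 Tables

Let $O=\{(0,0),(1,0),(0,1)\}\subseteq\mathbb Z^2$ and $Q_n=(\mathbb Z/n\mathbb Z)^2$. We also write $0$ for $(0,0)$. A *shape* is a pair $(u,u')\in O\times O$, and its *offsets* are

$$\delta_1=0,\qquad\delta_2=u,\qquad\delta_3=u+u'.$$

For $\lambda=(z,u,u')\in\Lambda_n:=Q_n\times O\times O$, put $\lambda_j=z+\delta_j\in Q_n$. We think of $\lambda$ as a row with entries $\lambda_1,\lambda_2,\lambda_3$.

**Definition 6 (Table).** Fix a letter $p$ and, for $j=1,2,3$, an instance $U_j=(\bar a^j,\bar x,\mathcal E_j,e)$ of $U$ and a formula $\mu_j\in\mathbf{PALV}(U)$. An *$n$-table* is an epistemic model $\mathcal M$ whose $p$-worlds are distinct worlds $r_\lambda$ ($\lambda\in\Lambda_n$), all in one 1-class, together with tuples $\bar d_{j,z}$ ($z\in Q_n$) such that:

- **(T1)** $\bar a^j(r_\lambda)=\bar d_{j,\lambda_j}$.
- **(T2)** If $\lambda_j=z$, then $(r_\lambda,e)$ exists in $\mathcal M\otimes\mathcal E_j[\bar d_{j,z}]$ and satisfies $\mu_j$.
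- **(T3)** If $\lambda_j\neq z$, then no world $(r_\lambda,f)$ of that product with $f\sim_1e$ satisfies $\mu_j$.

In a table, executing $U_j$ and then announcing $p\wedge\mu_j$ tells agent 1 exactly the $j$-th entry of the current row.

### 3.2 Undecidability

Call a language *robustly undecidable* if its satisfiability problem is undecidable over every class of models that includes all epistemic models and in which $R_1$ is always transitive. This covers K4, S4, KD45 and S5.

**Proposition 7.** *Suppose that, for one fixed choice of $p$, $U_j$ and $\mu_j$, there is an $n$-table for every $n\geq1$.*

*(a) $\mathbf{PALV}(U)$ is robustly undecidable.*

*(b) If the tables can be chosen finite, then $\mathbf{PALV}(U)$ lacks the finite model property over epistemic models, and its validity over finite epistemic models is not r.e.*

*(c) If $\mu_1\in\mathbf{PALV}$, then $U$ is genuinely de re.*

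*Proof.* A *tiling system* is a finite set $T$ with binary relations $T_{(1,0)}$ and $T_{(0,1)}$. Let $T_0$ be the identity on $T$. A *tiling* of $\mathbb Z^2$ or of $Q_n$ is a map $\kappa$ into $T$ with $(\kappa(z),\kappa(z+u))\in T_u$ for all $z$ and all $u\in O$. We use the theorem of Gurevich and Koryakov [13] (see [6, Section 3.1]): no decidable set contains all systems that tile some $Q_n$ and excludes all systems that do not tile $\mathbb Z^2$.

Fix a tiling system. A *sort* is a tuple $s=(u,u',c_1,c_2,c_3)$ consisting of a shape and three tiles with $(c_1,c_2)\in T_u$. Take a fresh letter $p_s$ for each sort. We identify $s$ with the formula $p_s\wedge\bigwedge_{s'\neq s}\neg p_{s'}$, and a set of sorts with its disjunction. Define three sets of sorts:

- $S_{jl}(s)$ contains the sorts with the same difference $\delta_l-\delta_j$ as $s$;
- $S_{u,u'}$ contains the sorts of shape $(u,u')$;
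- $C_j(s)$ contains the sorts with the same tile $c_j$ as $s$.

Put

$$\beta_{s,j}=\bigwedge_{l=1}^3\langle!S_{jl}(s)\rangle\mathsf{Kv}_1\bar a^l\ \wedge\bigwedge_{u,u'\in O}\widehat{\mathsf K}_1S_{u,u'}\ \wedge\ \mathsf K_1C_j(s),$$

$$\Phi=\widehat{\mathsf K}_1p\ \wedge\ \mathsf K_1\Big(p\to\bigvee_s\Big(s\wedge\bigwedge_{j=1}^3\langle U_j\rangle\langle!(p\wedge\mu_j)\rangle\beta_{s,j}\Big)\Big).$$

**Claim 7.1.** *If the system tiles $Q_n$, then $\Phi$ can be satisfied in any $n$-table by interpreting the letters $p_s$.*

*Proof of Claim 7.1.* Given a tiling $\kappa$ and $\lambda=(z,u,u')$, give $r_\lambda$ the sort $(u,u',\kappa(\lambda_1),\kappa(\lambda_2),\kappa(\lambda_3))$. Execute $U_j$ at $r_\lambda$ and announce $p\wedge\mu_j$. By (T1)–(T3) both steps are possible, and the resulting 1-class lies over exactly those $r_{\lambda'}$ with $\lambda'_j=\lambda_j$.

These rows include one of each shape, and they share the $j$-th tile. Those with the same $\delta_l-\delta_j$ as $\lambda$ also have $\lambda'_l=\lambda_l$, and hence the same values of $\bar a^l$. So $\beta_{s,j}$ holds. ∎

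**Claim 7.2.** *If $\Phi$ holds at $\mathcal M,w_0$ and $R_1$ is transitive, then the system tiles $\mathbb Z^2$.*

*Proof of Claim 7.2.* Call an $R_1$-successor of $w_0$ a *row* if it satisfies $p$. Every row $w$ has a unique sort $s(w)$. Write $w[j]$ for $\bar a^j(w)$, its $j$-th *column*.

Let $\mathcal M_j(\bar d)$ be the restriction of $\mathcal M\otimes\mathcal E_j[\bar d]$ to $p\wedge\mu_j$. This model depends only on $j$ and $\bar d$. For every row $w$, the pair $(w,e)$ belongs to $\mathcal M_j(w[j])$ and satisfies $\beta_{s(w),j}$ there. We draw two consequences.

**(A)** *Let $w,v$ be rows with $wR_1v$ and $w[j]=v[j]$. Then they have the same $j$-th tile. If they also have the same $\delta_l-\delta_j$, then $w[l]=v[l]$.*

Indeed, $(v,e)$ belongs to $\mathcal M_j(v[j])=\mathcal M_j(w[j])$, where it is a 1-successor of $(w,e)$. Now apply the first and last parts of $\beta_{s(w),j}$.

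**(B)** *For every row $w$, every $j$ and every shape, some row $v$ of that shape has $wR_1v$ and $v[j]=w[j]$.*

Indeed, $\beta_{s(w),j}$ provides a successor $(v,f)$ of that shape. The world $v$ satisfies $p$, so it is a row by transitivity. Since $S_{jj}(s(w))$ contains every sort, the conjunct with $l=j$ gives $v[j]=w[j]$.

We now build an infinite path $w_1R_1w_2R_1\cdots$ of rows in which consecutive members agree in some column. By transitivity, (A) applies to any two members. In particular, two members of the same shape that agree in one column agree in all three. Call such members *twins*.

Any finite path of this kind can be extended so as to end in a twin of any of its members. To see this, suppose that it ends in a twin of $w_{m+1}$, and that $w_m[j]=w_{m+1}[j]$. By (B), we can append a row with the shape and the $j$-th column of $w_m$. This row is a twin of $w_m$, and we can repeat the step.

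Start from any row, and alternate such returns with applications of (B). Scheduling the countably many requirements, we obtain a path with the following property.

**(C)** *Every tuple that occurs as the $j$-th column of a member does so for members of all nine shapes.*

Let $V_j$ be the set of $j$-th columns on the path. Fix $j,l$ and a possible value of $\delta_l-\delta_j$. By (A) and (C), the pairs $(w[j],w[l])$, taken over members with this value, form a bijection $V_j\to V_l$. Let $F_u:V_1\to V_2$ and $G_u:V_2\to V_3$ be the bijections for the difference $u\in O$.

The members of shape $(u,u')$ show that $G_{u'}F_u$ is the bijection $V_1\to V_3$ for the difference $u+u'$. Hence

$$G_{u'}F_u=G_uF_{u'}.$$

Taking $u'=0$ gives $G_u=G_0F_uF_0^{-1}$. With $\pi_u=F_0^{-1}F_u$, we obtain $G_{u'}F_u=G_0F_0\pi_{u'}\pi_u$. Therefore the permutations $\pi_u$ of $V_1$ commute.

By (A), the $j$-th tile of a member is a function $\kappa_j$ of its $j$-th column. By the definition of sorts, $(\kappa_1(\bar d),\kappa_2(F_u\bar d))\in T_u$ for all $\bar d\in V_1$. The case $u=0$ gives $\kappa_2F_0=\kappa_1$, so $(\kappa_1(\bar d),\kappa_1(\pi_u\bar d))\in T_u$. Thus, for any $\bar d\in V_1$, the map

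$$(m,m')\mapsto\kappa_1\big(\pi_{(1,0)}^{m}\pi_{(0,1)}^{m'}\bar d\big)$$

tiles $\mathbb Z^2$. ∎

The two claims and the inseparability theorem give (a). If the tables are finite, they also show that finite satisfiability is undecidable. Finite satisfiability is r.e., so finite validity is not. Since validity is r.e., it differs from finite validity. This proves (b).

For (c), suppose that a finite set $\mathfrak F$ shows $U_1$ to be *de dicto*. Take an $n$-table with $n^2>|\mathfrak F|$, and add fresh letters $q_z$ true exactly at the $r_\lambda$ with $\lambda_1=z$. Some two rows $r_\lambda,r_{\lambda'}$ with $\lambda_1\neq\lambda'_1$ are served by the same $(\mathcal F,f)$.

The worlds $(r_\lambda,f)$ and $(r_{\lambda'},f)$ then exist and lie in one 1-class. So they agree on $\varphi=\widehat{\mathsf K}_1(q_{\lambda_1}\wedge\mu_1)$. But $\langle U_1\rangle\varphi$ is true at $r_\lambda$ by (T2), and false at $r_{\lambda'}$ by (T3). This is a contradiction. Hence $U_1$ is genuinely *de re*, and by renaming so is $U$. ∎

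**Corollary 8.** *The logic of knowing that, knowing what, public announcement and public inspection is robustly undecidable, and lacks the finite model property over epistemic models. One agent and three names suffice, with letters as the only atoms.*

*Proof.* Take the worlds $r_\lambda$ alone, with domain $Q_n$ and $a^j(r_\lambda)=\lambda_j$. With $\mu_j=\top$, this is a finite $n$-table for inspection. ∎

These four operators are definable in Baltag's logic of epistemic dependency [2] (see [10, Section 2]). Corollary 8 therefore conflicts with the decidability and finite model property stated in [2], if values range over arbitrary domains. It makes no claim about the completeness theorem of that paper.

## 4 Adding event models

In this section there are at least two agents.

### 4.1 Arbitrary preconditions

The *equality type* of a tuple records which of its entries are equal. Call a tuple *alien* to a model if none of its entries is, at any world, the value of a name in $\bar a$ or a component of a tuple in the extension of a predicate.

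For each precondition $\psi$ and equality type $\tau$, there is a closed formula $\psi^\tau$ equivalent to $\psi$ whenever $\bar x$ denotes an alien tuple of type $\tau$. To construct it, rename the bound variables apart, and eliminate assignments of variables to variables by substitution. All remaining bound variables now receive values of names. Replace each equation between members of $\bar x$ by $\top$ or $\bot$ according to $\tau$, and every other atom containing a member of $\bar x$ by $\bot$.

Let $\mathcal E^\tau$ be $\mathcal E$ with the preconditions $\mathit{Pre}(f)^\tau$.

**Definition 9 (Witness).** A *witness* for $U$ consists of an epistemic model $\mathcal N$, a world $w$ and a formula $\theta\in\mathbf{PALV}$ such that

$$\mathcal N,w\vDash\langle U\rangle\theta\wedge\bigwedge_{f\in E}\neg\langle\mathcal E^\tau,f\rangle\theta ,$$

where $\tau$ is the equality type of $\bar a(w)$. It is *finite* if $\mathcal N$ is.

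**Theorem 10.** *Suppose that there are at least two agents, and that $\mathsf K_1$ does not occur in the preconditions of $U$. Then $U$ is genuinely de re iff it has a witness, and in that case $\mathbf{PALV}(U)$ is robustly undecidable. If $U$ has a finite witness, the conclusions of Proposition 7(b) also hold.*

*Proof.* Let $U$ be genuinely *de re*. Then the finite set of all $(\mathcal E^\tau,f)$ fails Definition 5 at some $\mathcal N,w$ where $U$ is executable. Let $\tau$ be the equality type of $\bar a(w)$. For each $f$, some formula $\varphi_f$ separates $\langle U\rangle$ from $\langle\mathcal E^\tau,f\rangle$ at $w$. Negating $\varphi_f$ if necessary, we have $\langle U\rangle\varphi_f\wedge\neg\langle\mathcal E^\tau,f\rangle\varphi_f$. So $\theta=\bigwedge_f\varphi_f$ gives a witness.

Now let $\mathcal N,w,\theta$ be any witness. Let $D$ be its domain and put $\bar d=\bar a(w)$. We construct $n$-tables with $\mu_j\in\mathbf{PALV}$, which are finite if $\mathcal N$ is. Proposition 7 then gives all remaining assertions.

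Take three disjoint copies of the names occurring in $\bar a$ or $\theta$. Write $b^j$, $U_j$ and $\theta_j$ for the $j$-th renamings. With fresh letters $p,q$ and a second agent $2$, put

$$\mu_j=\widehat{\mathsf K}_2\big(q\wedge\langle!\neg p\rangle\theta_j\big).$$

Extend $\mathcal N$ to $\mathcal N^+$ by a world $r$ with the state of $w$. Put $r$ in the $i$-class of $w$ for all $i\neq1$, and in a 1-class of its own. Collapsing $r$ to $w$ is a bisimulation for all agents other than 1. It therefore preserves the truth of all preconditions, under every assignment.

The table $\mathcal M$ consists of copies $\mathcal N_\lambda$ of the frame of $\mathcal N^+$, one for each $\lambda\in\Lambda_n$. The copies $r_\lambda$ of $r$ are joined into one 1-class. The domain is $D\times\{1,2,3\}\times Q_n$. Write $\iota_{j,z}(o)=(o,j,z)$. At the copy in $\mathcal N_\lambda$ of a world $v$:

- the name $b^j$ denotes $\iota_{j,\lambda_j}(b(v))$;
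- a predicate of positive arity denotes the union, over $j$, of the images under $\iota_{j,\lambda_j}$ of its extension at $v$;
- $p$ holds iff $v=r$, $q$ holds iff $v=w$, and the other letters are as at $v$.

Unused names are arbitrary. Put $\bar d_{j,z}=\iota_{j,z}(\bar d)$, so that (T1) holds.

Consider $\mathcal M\otimes\mathcal E_j[\bar d_{j,z}]$. Since $\mathsf K_1$ does not occur in the preconditions, their evaluation never leaves a copy $\mathcal N_\lambda$. If $\lambda_j=z$, they behave there as the original preconditions do in $\mathcal N^+$ under $\bar d$. If $\lambda_j\neq z$, the tuple $\bar d_{j,z}$ is alien to $\mathcal N_\lambda$, and they behave as the preconditions of $\mathcal E^\tau$.

Hence announcing $\neg p$ splits the product into disconnected parts indexed by $\lambda$. As far as $\theta_j$ is concerned, the part for $\lambda$ is a renamed copy of $\mathcal N\otimes\mathcal E[\bar d]$ if $\lambda_j=z$, and of $\mathcal N\otimes\mathcal E^\tau$ otherwise.

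The only $q$-world in the 2-class of $r_\lambda$ is the copy $w_\lambda$ of $w$. If $\lambda_j=z$, then $(r_\lambda,e)$ exists, and $(w_\lambda,e)$ verifies $\mu_j$ there. If $\lambda_j\neq z$, then no world over $w_\lambda$ satisfies $\theta_j$ in its part, so no world over $r_\lambda$ satisfies $\mu_j$. These are (T2) and (T3). ∎

**Example 11.** Consider inspection, the update $[x:=a][!Px]$, and the two password updates of [8]. All their preconditions are false of alien tuples, so $\theta=\top$ gives a witness wherever the update is executable.

For $[x:=a][!\,x\not\approx b]$, take one 1-class with two worlds, at which $(a,b)$ has the values $(1,2)$ and $(2,1)$. Make $q$ true only at the second. Then $\theta=\mathsf K_1\neg q$ gives a witness at the first.

### 4.2 Boolean preconditions

Let $U$ be Boolean. We show that it either has a finite witness or can be eliminated. The difficulty is that a dependence on stored values may be hidden, because another event produces the same outcome on alien values. We will amplify the dependence until there are too few events to hide it.

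A *type* is a maximal satisfiable conjunction of closed literals over $\bar a$ and the predicate symbols of $U$. There are finitely many types, and each state has exactly one. For a state $A$ and a tuple $\bar d$, let

$$\mathrm{Ex}(A,\bar d)=\{f\in E: A\vDash \mathit{Pre}(f)[\bar d]\}.$$

For $A$ of type $t$, the set $\Delta_t=\mathrm{Ex}(A,\bar a(A))$ depends only on $t$, and so does the equality type $\tau_t$ of $\bar a(A)$. A set of events is *$t$-possible for $t'$* if it equals $\mathrm{Ex}(A,\bar d)$ for some state $A$ of type $t'$ and some tuple $\bar d$ of equality type $\tau_t$. States with at most $2k$ objects suffice here, so these sets are computable.

**Definition 12 (Stability).** Let $t$ be a type with $e\in\Delta_t$. A *$t$-frame* is an epistemic frame $G$ with a type assigned to each world, and a distinguished world $w$ of type $t$, its *root*. A *labelling* $X$ gives each world a set that is $t$-possible for its type, with $X(w)=\Delta_t$. The frame $G\otimes X$ has the worlds $(v,f)$ with $f\in X(v)$, and coordinatewise relations.

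The update $U$ is *stable* if the following holds for all such $t$, all finite $t$-frames $G$ and all labellings $X,Y$. Some bisimulation between $G\otimes X$ and $G\otimes Y$ links $(w,e)$ to $(w,e)$, and links only worlds with the same first coordinate.

**Lemma 13.** *If $U$ is stable, there are event models $\mathcal E_t$ with closed Boolean preconditions such that, for all $\varphi\in\mathbf{PALV}$, the formula*

$$\langle U\rangle\varphi\leftrightarrow\bigvee_t\big(t\wedge\langle\mathcal E_t,e\rangle\varphi\big)$$

*is valid over epistemic models.*

*Proof.* Choose sets $Y_t(t')$ that are $t$-possible for $t'$, with $Y_t(t)=\Delta_t$. Let $\mathcal E_t$ have the events and relations of $\mathcal E$, and give $f$ the precondition $\bigvee\{t':f\in Y_t(t')\}$.

Suppose that the equivalence fails at $\mathcal M,w$, where $w$ has type $t$. Then $e\in\Delta_t$, since otherwise both sides are false. Introduce fresh letters $\ell_f$, true at $v$ iff $(v,f)$ exists in $\mathcal M\otimes\mathcal E[\bar a(w)]$. Let $\mathcal E^*$ be $\mathcal E$ with these letters as preconditions. Then $w$ satisfies

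$$\neg\big(\langle\mathcal E^*,e\rangle\varphi\leftrightarrow\langle\mathcal E_t,e\rangle\varphi\big).$$

By Lemma 4, this formula holds at the root of a model with finitely many worlds, whose states are copied from $\mathcal M$. This gives a finite $t$-frame. The letters $\ell_f$ define one labelling of it, and the sets $Y_t(t')$ define another. A bisimulation as in Definition 12 would link only worlds with the same state, and would therefore preserve $\varphi$. So none exists, contradicting stability. ∎

**Lemma 14.** *If $U$ is not stable, it has a finite witness.*

*Proof.* Let $t,G,w,X,Y$ violate Definition 12. Give each world $v$ of $G$ its own fresh letter, which is inherited by the worlds $(v,f)$. With these letters, $G\otimes X$ and $G\otimes Y$ are finite models that are not bisimilar at $(w,e)$. By the Hennessy–Milner theorem, some ordinary epistemic formula $\chi$ in these letters is true at $(w,e)$ in the first and false there in the second.

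Let $m=|E|+1$. Form a $t$-frame $H$ from $m$ copies of $G$ by identifying their roots. For each agent $i$, merge the $i$-classes of the roots, and leave the other classes unchanged. Keep the letters, and add letters $g_1,\dots,g_m$, with $g_l$ true exactly on the $l$-th copy, root included. The restriction of $H$ to $g_l$ is a copy of $G$.

Let $Z_l$ be the labelling of $H$ that is $X$ on the $l$-th copy and $Y$ on the others. It is well defined because $X(w)=Y(w)$. The formulas

$$\theta_l=\langle!g_l\rangle\chi\wedge\bigwedge_{l'\neq l}\neg\langle!g_{l'}\rangle\chi\qquad(1\leq l\leq m)$$

are pairwise incompatible, and $\theta_l$ holds at $(w,e)$ in $H\otimes Z_l$.

Fix a tuple $\bar d$ of equality type $\tau_t$. For each $l$, turn $H$ into a finite model $\mathcal N_l$ as follows. Give each world $v$ a finite state $A$ of the prescribed type with $\mathrm{Ex}(A,\bar d)=Z_l(v)$. Such a state exists by the definition of labellings, after renaming objects. At the root, choose one with $\bar a(A)=\bar d$. Take the union of the domains, and keep the new letters. Then $\mathcal N_l,w\vDash\langle U\rangle\theta_l$.

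The preconditions of $\mathcal E^{\tau_t}$ are closed and Boolean, so their truth depends only on types. Hence the products $\mathcal N_l\otimes\mathcal E^{\tau_t}$ have the same frame and the same new letters for all $l$. At most $|E|$ worlds of this frame lie over $w$, and each satisfies at most one of the formulas $\theta_l$. So some $\theta_l$ fails at all of them, and $\mathcal N_l,w,\theta_l$ is a finite witness. ∎

**Theorem 15 (Dichotomy for several agents).** *Let there be at least two agents, and let $\Gamma$ be a finite set of Boolean updates. Over epistemic models, the following are equivalent.*

1. *Every member of $\Gamma$ is de dicto.*
2. *Every member of $\Gamma$ is stable.*
3. *Every formula of $\mathbf{PALV}(\Gamma)$ is equivalent to a formula of $\mathbf{PALV}$.*
4. *$\mathbf{PALV}(\Gamma)$ is decidable.*
5. *$\mathbf{PALV}(\Gamma)$ has the finite model property.*
6. *Finite validity for $\mathbf{PALV}(\Gamma)$ is r.e.*

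*If they fail, $\mathbf{PALV}(\Gamma)$ is robustly undecidable.*

*Proof.* Assume 2. Lemma 13 gives 1. Together with Lemma 4(a), it eliminates all instances of members of $\Gamma$ effectively, innermost first. These replacements are sound because updates keep models epistemic. This gives 3, and then 4, 5 and 6 follow from Lemma 4.

If 2 fails, some member of $\Gamma$ has a finite witness by Lemma 14. Boolean preconditions mention no agent, so Theorem 10 applies. It refutes 1, 4, 5 and 6, and gives robust undecidability. Finally, 3 fails because it implies 5. ∎

**Proposition 16.** *It is decidable whether a Boolean update is stable.*

*Proof.* Fix $t$ with $e\in\Delta_t$. Describe a $t$-frame and two labellings by letters for the types, and by letters $\ell_f$ and $\ell'_f$ for $f\in X(v)$ and $f\in Y(v)$. Consider the greatest solution of the finite system

$$B_{f,g}=\ell_f\wedge \ell'_g\wedge\bigwedge_i\mathsf K_i\Big(\bigwedge_{f'\sim_if}\big(\ell_{f'}\to\bigvee_{g'\sim_ig}B_{f',g'}\big)\wedge\bigwedge_{g'\sim_ig}\big(\ell'_{g'}\to\bigvee_{f'\sim_if}B_{f',g'}\big)\Big).$$

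Then $B_{f,g}$ holds at $v$ iff some bisimulation that respects first coordinates links $(v,f)$ to $(v,g)$. A formula $\Psi_t$ of the modal $\mu$-calculus can say that the reachable worlds form a $t$-frame with two labellings, and that $B_{e,e}$ fails at the root. If $U$ is not stable, some $\Psi_t$ is satisfiable.

Conversely, suppose that $\Psi_t$ holds at the root of a connected epistemic model. The right-hand sides above commute with intersections of decreasing sequences. So some finite approximant of $B_{e,e}$ already fails at the root. This approximant is an ordinary epistemic formula, and Lemma 4(b) turns the model into a finite counterexample to stability.

Finally, satisfiability of $\Psi_t$ over epistemic models is decidable. Read $\mathsf K_i$ as the box of $(R_i\cup R_i^{-1})^*$, and use the decidability of the $\mu$-calculus with converse [17]. ∎

## 5 Adding denials

In this section there is one agent, whose index we omit, and all updates are Boolean.

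### 5.1 Denials

Put $\psi_U=\bigvee_{f\sim e}\mathit{Pre}(f)$. In a product, the class of $(w,e)$ consists of copies of those worlds in the class of $w$ that satisfy $\psi_U$. By bisimulation invariance, the following is valid over epistemic models for closed $\varphi$:

$$\langle U\rangle\varphi\leftrightarrow \mathit{Pre}(e)[\bar a/\bar x]\wedge[\bar x:=\bar a]\langle!\psi_U\rangle\varphi .\tag{$*$}$$

Call an equality type $\tau$ *executable* if $\mathit{Pre}(e)[\bar a/\bar x]$ holds in some state where the values of $\bar a$ have type $\tau$.

**Definition 17 (Denial).** The update $U$ is a *denial* if for every executable $\tau$ there is a formula $\psi_\tau$ with two properties:

- it is built with $\wedge$ and $\vee$ from closed Boolean formulas and inequalities $x_l\not\approx a_m$;
- it is equivalent to $\psi_U$ whenever $\bar x$ denotes a tuple of type $\tau$.

The basic example is $U=[x:=a][!\,x\not\approx b]$, and it does add expressive power. Take two models, each consisting of one class with two worlds. Let $(a,b)$ have the values $(1,2),(2,1)$ in the first, and $(1,2),(3,4)$ in the second. Let all predicates be empty and all other names denote $0$. By induction, each formula of $\mathbf{PALV}$ has the same truth value at all four worlds. But at $(1,2)$, the formula $\langle U\rangle\mathsf{Kv}\,b$ is true only in the first model.

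**Lemma 18.** *The update $U$ fails to be a denial iff there are a state $A$, a tuple $\bar d$ of executable equality type, an entry $o$ of $\bar d$, and an object $o'$ occurring in neither $\bar d$ nor $\bar a(A)$, such that*

$$A\vDash\psi_U[\bar d]\quad\text{and}\quad A\nvDash\psi_U[\bar d(o'/o)].$$

*Here $\bar d(o'/o)$ results from replacing every occurrence of $o$ by $o'$. The state needs at most $2k+1$ objects, so it is decidable whether $U$ is a denial.*

*Proof.* Such a replacement preserves the equality type and all true inequalities $x_l\not\approx a_m$. So a denial admits no such data.

Conversely, assume that all such replacements preserve the truth of $\psi_U$, and fix an executable $\tau$. Let $J(A,\bar d)=\{(l,m):d_l=a_m(A)\}$. Suppose that $A\vDash\psi_U[\bar d]$, that $A'$ has the same type as $A$, that $\bar d$ and $\bar d'$ have equality type $\tau$, and that $J(A',\bar d')\subseteq J(A,\bar d)$. We claim that $A'\vDash\psi_U[\bar d']$.

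In the vocabulary of $U$, the named objects form isomorphic substructures of $A$ and $A'$. Identify these, keep all other objects distinct, and take the union of the two states. Both states are substructures of the union.

If $d'_l$ is named, then $d'_l=d_l$. Otherwise $d'_l$ lies outside $A$. So we can pass from $\bar d$ to $\bar d'$ one $\tau$-class at a time, always substituting an unnamed object that does not occur in the current tuple. By assumption $\psi_U$ stays true, which proves the claim.

We may therefore take for $\psi_\tau$ the disjunction of the formulas

$$t\wedge\bigwedge_{(l,m)\notin J(A,\bar d)}x_l\not\approx a_m ,$$

where $A\vDash\psi_U[\bar d]$, the tuple $\bar d$ has equality type $\tau$, and $t$ is the type of $A$. There are only finitely many such formulas. ∎

### 5.2 Decidability

**Proposition 19.** *With one agent, if $\Gamma$ is a finite set of denials, then $\mathbf{PALV}(\Gamma)$ is decidable and has the finite model property over epistemic models.*

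*Proof.* Let **NEG** be the fragment of **BELAS** given by

$$\varphi::=\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid[x:=a]\varphi\mid\widehat{\mathsf K}(\gamma\wedge\varphi).$$

Here $\alpha$ is a closed atom, and $\gamma$ is a possibly empty conjunction of inequalities $x\not\approx a$. A *guard* is built with $\wedge$ and $\vee$ from such inequalities and formulas of **NEG**. If $G$ is a guard, then by disjunctive normal form $\widehat{\mathsf K}G$ is equivalent to a formula of **NEG**.

For a guard $G$ we define a translation $\mathrm{tr}_G$ into **NEG**. It fixes atoms, commutes with the Boolean connectives, and has the following further clauses, where $y$ and $\bar y$ are fresh:

$$\begin{aligned}
\mathrm{tr}_G(\widehat{\mathsf K}\varphi)&=\widehat{\mathsf K}(G\wedge\mathrm{tr}_G(\varphi)),\\
\mathrm{tr}_G(\mathsf{Kv}\,a)&=[y:=a]\neg\widehat{\mathsf K}(G\wedge y\not\approx a),\\
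\mathrm{tr}_G(\langle!\chi\rangle\varphi)&=\mathrm{tr}_G(\chi)\wedge\mathrm{tr}_{G\wedge\mathrm{tr}_G(\chi)}(\varphi),\\
\mathrm{tr}_G(\langle U\rangle\varphi)&=\mathit{Pre}(e)[\bar a/\bar x]\wedge\bigvee_{\tau\text{ executable}}\big(\tau(\bar a)\wedge[\bar y:=\bar a]\,\mathrm{tr}_{G\wedge\psi_\tau[\bar y/\bar x]}(\varphi)\big).
\end{aligned}$$

The formula $\tau(\bar a)$ says that the values of $\bar a$ have equality type $\tau$. Induction on $\varphi$, using $(*)$, shows the following under every assignment. A world satisfying $G$ satisfies $\mathrm{tr}_G(\varphi)$ iff it satisfies $\varphi$ in the submodel defined by $G$. Thus $\varphi$ is equivalent to the closed formula $\mathrm{tr}_\top(\varphi)$, and it suffices to find small models for **NEG**.

Let $\mathcal M$ consist of one class $W$, and fix a finite set of names. For $Z\subseteq W$, let $C(Z)$ be the set of values of these names on $Z$. Write $\sigma\equiv_Z\sigma'$ if, for each variable $x$, either $\sigma(x)=\sigma'(x)$ or both lie outside $C(Z)$.

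**Claim 19.1.** *For every $\varphi\in\mathbf{NEG}$ over these names there is a set $Z\subseteq W$, of size computably bounded independently of $\mathcal M$, with the following property. Whenever $Z\subseteq W'\subseteq W$, $w\in W'$ and $\sigma\equiv_Z\sigma'$,*

$$\mathcal M,w,\sigma\vDash\varphi\iff\mathcal M|_{W'},w,\sigma'\vDash\varphi .$$

*Proof of Claim 19.1.* We use induction on $\varphi$, noting that any superset of a suitable $Z$ is suitable. For closed atoms take the empty set, and for conjunctions take the union. Negations and assignments need no change.

Consider $\widehat{\mathsf K}(\gamma\wedge\varphi)$, where $\gamma=\bigwedge_{l=1}^m y_l\not\approx b_l$. Let $Z_0$ be suitable for $\varphi$, and put $S_\sigma=\{v:\mathcal M,v,\sigma\vDash\varphi\}$. By the induction hypothesis there are at most $(|C(Z_0)|+1)^h$ different sets $S_\sigma$, where $h$ is the number of free variables of $\varphi$.

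Every $S\subseteq W$ has a bounded subset $S^\circ$ such that, under any assignment, if some world of $S$ satisfies $\gamma$ then some world of $S^\circ$ does. This is the branching construction of representative sets (cf. [15]), by recursion on $m$. If $S$ is empty, let $S^\circ$ be empty. Otherwise choose $v\in S$, and for each $l$ put

$$S_l=\{v'\in S:b_l(v')\neq b_l(v)\}.$$

Construct $S_l^\circ$ recursively for the conjunction without its $l$-th inequality, and put $S^\circ=\{v\}\cup\bigcup_lS_l^\circ$. If $v$ fails $\gamma$, then some $y_l$ denotes $b_l(v)$. In that case the worlds of $S$ satisfying $\gamma$ are exactly the worlds of $S_l$ satisfying the other inequalities. So $S^\circ$ is as required. Its size is at most $N(m)$, where $N(0)=1$ and $N(m)=1+mN(m-1)$.

Put $Z=Z_0\cup\bigcup_\sigma S_\sigma^\circ$, making one choice of $S^\circ$ for each distinct set $S=S_\sigma$. Let $\sigma\equiv_Z\sigma'$ and $Z\subseteq W'$. By the induction hypothesis, the extension of $\varphi$ in $\mathcal M|_{W'}$ under $\sigma'$ is $S_\sigma\cap W'$. This set lies between $S_\sigma^\circ$ and $S_\sigma$.

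So $\widehat{\mathsf K}(\gamma\wedge\varphi)$ holds in $\mathcal M|_{W'}$ under $\sigma'$ iff some world of $S_\sigma^\circ$ satisfies $\gamma$ under $\sigma'$. Likewise, it holds in $\mathcal M$ under $\sigma$ iff some world of $S_\sigma^\circ$ satisfies $\gamma$ under $\sigma$. These conditions agree, because all values of the names on $S_\sigma^\circ$ belong to $C(Z)$. ∎

A closed formula of **NEG** true at $w$ is therefore true in the restriction to $Z\cup\{w\}$. We can further restrict the domain to the values of its names. This gives a finite model of computably bounded size. ∎

### 5.3 The dichotomy

**Proposition 20.** *With one agent, if a Boolean update $U$ is not a denial, then it has finite $n$-tables for all $n$, for one fixed choice of $p$, $U_j$ and $\mu_j$.*

*Proof.* Take $A,\bar d,o,o'$ as in Lemma 18, with $A$ finite. Since the equality type of $\bar d$ is executable, there is a state $A_0$ on the entries of $\bar d$ with $\bar a(A_0)=\bar d$ and $A_0\vDash \mathit{Pre}(e)[\bar d]$. Take instances $U_j$ with disjoint names, take fresh letters $p,q_1,q_2,q_3$, and put

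$$\mu_j=\langle U_j\rangle\widehat{\mathsf K}q_j .$$

The domain has three disjoint parts. The $j$-th part contains a copy $c_j$ of each object $c\notin\{o,o'\}$ of $A$, and an object $o_{j,z}$ for each $z\in Q_n$. Obtain $\bar d_{j,z}$ from $\bar d$ by replacing $o$ with $o_{j,z}$ and every other entry $c$ with $c_j$. The model is one class with two kinds of worlds.

*Rows.* At $r_\lambda$, the names $\bar a^j$ denote $\bar d_{j,\lambda_j}$. On each of these three tuples the state is a copy of $A_0$. The letters of $U$ are as in $A_0$, and $p$ is the only true fresh letter.

*Markers.* For each $j$ and $z$ there is a world $m_{j,z}$, where $q_j$ is the only true fresh letter. Define a map $\pi$ from the $j$-th part into $A$ by

$$\pi(o_{j,z})=o,\qquad\pi(o_{j,z'})=o'\quad(z'\neq z),\qquad\pi(c_j)=c .$$

At $m_{j,z}$, a predicate of $U$ holds of a tuple from the $j$-th part iff it holds of the image of that tuple in $A$. Each name in $\bar a^j$ denotes the preimage of its value in $A$. This preimage is unique because $o'$ is not named. All unspecified data are arbitrary.

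The map $\pi$ is injective on the values of $\bar a^j$ at $m_{j,z}$ together with the entries of any one tuple $\bar d_{j,z'}$. It sends that tuple to $\bar d$ if $z'=z$, and to $\bar d(o'/o)$ otherwise. Hence

$$m_{j,z}\vDash\psi_{U_j}[\bar d_{j,z'}]\iff z'=z .$$

Condition (T1) is clear. Now consider $\mathcal M\otimes\mathcal E_j[\bar d_{j,z}]$ and its class of worlds $(v,f)$ with $f\sim e$. This class contains $(r_\lambda,e)$ whenever $\lambda_j=z$. Its $q_j$-worlds are all copies of $m_{j,z}$, and there is at least one.

At any $(r_\lambda,f)$ in this class, $U_j$ is executable again and stores the tuple $\bar d_{j,\lambda_j}$. By $(*)$, a copy of $m_{j,z}$ remains accessible after this second execution iff $\lambda_j=z$. So $(r_\lambda,f)$ satisfies $\mu_j$ iff $\lambda_j=z$. This gives (T2) and (T3). ∎

**Theorem 21 (Dichotomy for one agent).** *Let there be one agent, and let $\Gamma$ be a finite set of Boolean updates. Over epistemic models, the following are equivalent.*

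1. *Every member of $\Gamma$ is a denial.*
2. *$\mathbf{PALV}(\Gamma)$ is decidable.*
3. *$\mathbf{PALV}(\Gamma)$ has the finite model property.*
4. *Finite validity for $\mathbf{PALV}(\Gamma)$ is r.e.*

*If they fail, $\mathbf{PALV}(\Gamma)$ is robustly undecidable.*

*Proof.* If 1 holds, Proposition 19 gives 2 and 3, and hence 4. If 1 fails, apply Propositions 20 and 7. ∎

## 6 Future directions

For Boolean updates and several agents, the undecidability of the framework of [8] cannot be avoided by choosing a better static language. It is present as soon as Plaza's logic is combined with one genuinely *de re* update. Several questions remain.

- For arbitrary preconditions we proved only a lower bound, and only when some agent is not mentioned. What happens when all agents are mentioned, and which *de dicto* updates with modal preconditions preserve decidability?
- The reduction uses three instances of an update. Which updates are decidable if they may be applied to only one or two fixed tuples of names?
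- The reduction also uses both $\mathsf{Kv}$ and ordinary announcements. Dropping either gives a different classification problem.
- Event models with factual change, or with relations other than equivalences, are not covered here.
- We have not determined the complexity of the single-agent logic of denials, nor axiomatized it in its own language.
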